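# Resilient Multiwinner Rules Need Exponentially Many Ties to Approximate EJR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under Approval Voting, adding or removing one approval replaces at most one member of the winning committee. Under standard proportional rules it can replace all $k$ members. We show that instability of this order is forced by proportionality itself. For every constant $\alpha$, every resolute rule that satisfies an $\alpha$-approximation of extended justified representation (EJR) must replace $\Omega(k)$ members after some change of a single approval. No other axiom and no computational assumption is needed. The bound holds for every number $n\ge 2k^2$ of voters, given $2^{\Theta(n/k)}$ candidates, and elections of polynomial size suffice to exclude any constant bound. More generally, if such a rule may return up to $\tau$ tied committees and never needs more than $r\ge1$ replacements, then $r\log(2\tau)=\Omega(k)$. Ties do help: for $n\ge k$, we give an anonymous and neutral rule that satisfies a $9$-approximation of EJR+ and never needs more than one replacement.

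## 1 Introduction

A housing cooperative is run by a council elected by its residents, who may revise their ballots at any time. The residents want every large group with common interests to have a fair number of representatives. They also want continuity: if one resident withdraws her approval of one candidate, the council should stay almost the same. Which voting rule should they adopt?

Zech, Boehmer, Elkind, and Teh [16] approach this tension by fixing a rule and looking for the new winning committee that is closest to the old one. For Approval Voting (AV) this is easy. For every other Thiele rule, and for its greedy variant, they prove it hard even when just one approval has changed. Their experiments indicate that greedy committees are fragile, and that lexicographic tie-breaking can cause many avoidable replacements.

These findings concern particular rules, so one may hope that a better designed rule would be both proportional and resilient. We show that for constant approximations of EJR, the answer depends on how many ties the rule leaves to be broken in favor of the incumbents.

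**Our Contributions.** Call a rule *$r$-resilient* if, after any single approval is added or removed, every old winning committee can be turned into a new one by at most $r$ replacements.

In Section 3, we construct an anonymous and neutral rule that, for $n\ge k$, satisfies $9$-EJR+ and is $1$-resilient, just like AV. This rule returns many tied committees.

Our main result (Section 4) shows that many ties are unavoidable. Fix any $\alpha\ge1$. If an $r$-resilient rule, with $r\ge1$, satisfies $\alpha$-EJR and returns at most $\tau$ committees per election, then
$$r\log(2\tau)=\Omega(k).$$
In particular, a resolute rule must sometimes replace a constant fraction of its committee because of one approval. This is optimal up to the constant. It covers every rule that satisfies EJR or core stability, combined with any tie-breaking procedure that depends only on the current ballots. The linear bound uses $n\ge2k^2$ voters and a number of candidates exponential in $n/k$. The same theorem gives weaker bounds for smaller elections, and for resolute rules it excludes every constant $r$ on elections of size polynomial in $k$.

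In Section 5, we show that for anonymous resolute rules, a linear bound follows even from justified representation (JR). This result uses $2k$ voters and a very large candidate set.

**Related Work.** The least $r$ for which a rule is $r$-resilient is its *robustness level* for additions and removals. The notion is due to Bredereck et al. [4]. Faliszewski, Gawron, and Kusek [9] show that the level is $1$ for AV. They show that it is $k$ for unit-decreasing Thiele rules, including Proportional Approval Voting (PAV), and for Greedy-CC, Greedy-PAV, and sequential Phragmén. These are the results closest to ours. Their proofs use the definitions of the individual rules, and we know of no earlier nontrivial bound on the robustness level that follows from a proportionality axiom alone.

Kehne, Schmidt-Kraepelin, and Sornat [11] give a randomized EJR+ rule whose output distribution moves by $O(k^3/n)$ in total variation when one ballot changes, up to factors logarithmic in the size of the election. They also prove an $\Omega(k/n)$ lower bound on the change in a candidate's selection probability. Dong and Peters [8] study how to maintain proportional committees when candidates join or leave, and Dong et al. [7] connect proportional committees of a fixed election by single swaps. Outside voting, related lower bounds are known for submodular maximization [12] and for memoryless task assignment [2].

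Several of our ingredients have precedents. Section 3 combines the greedy rule of Brill and Peters [5] with background rebuilding from dynamic data structures [13]. Section 4 plays off demands of different sizes against each other, as does the lower bound of Do et al. [6] for online elections. Its central step is inspired by leave-one-out arguments in learning theory [3] and volume arguments in differential privacy [10]. Section 5 adapts the Ramsey argument of Berger et al. [2].

## 2 Preliminaries

We write $[t]=\{1,\dots,t\}$. Logarithms are to base $2$.

**Elections.** An election $E=(C,V)$ has a set $C$ of $m$ candidates and a nonempty ballot $v_i\subseteq C$ for each voter $i\in N=[n]$. The set of voters who approve $c$, called its *supporters*, is $N(c)$. The *utility* of voter $i$ for $S\subseteq C$ is $u_i^E(S)=|v_i\cap S|$.

**Rules.** A rule $\mathcal R$ maps an election $E$ and a size $k\le m$ to a nonempty family $\mathcal R(E,k)$ of $k$-element committees. It is *resolute* if this family always has one member. It is *anonymous* if permuting the ballots does not affect the family, and *neutral* if it commutes with renaming the candidates.

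**Distances.** As in [16], we set $\mathrm{dist}(W,W')=k-|W\cap W'|$. We let $\mathrm{Dist}(E,E')$ be the number of approvals that must be added or removed to turn $E$ into $E'$.

**Resilience.** A rule is *$r$-resilient* if, whenever $\mathrm{Dist}(E,E')=1$ and $W\in\mathcal R(E,k)$, some $W'\in\mathcal R(E',k)$ has $\mathrm{dist}(W,W')\le r$. A rule has a property *at size $(n,m,k)$* if it has that property for committee size $k$ on all elections with $n$ voters and a fixed set of $m$ candidates.

**Proportionality.** Fix $k$ and $\alpha\ge1$. For a set $S\subseteq C$, possibly with fewer than $k$ members, we use the following axioms.

- $S$ satisfies *$\alpha$-EJR* if, for every integer $\ell\ge1$, every group of at least $\alpha\ell n/k$ voters with at least $\alpha\ell$ commonly approved candidates contains a voter with utility at least $\ell$ [1, 7].
- $S$ satisfies *$\alpha$-EJR+* if, for every integer $\ell\ge1$ and every $c\notin S$, fewer than $\alpha\ell n/k$ supporters of $c$ have utility below $\ell$ [5, 11]. A candidate $c$ for which this fails is a *witness*.

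EJR and EJR+ are the cases $\alpha=1$, and JR is EJR restricted to $\ell=1$. All these properties pass to supersets, and $\alpha$-EJR+ implies $\alpha$-EJR. A rule satisfies an axiom if all its winning committees do.

For large $\alpha$, the requirement of $\alpha$-EJR is weak. Suppose that every group of at least $\ell n/k$ voters with $\ell$ common candidates gets average utility at least $a\ell-a'$, for constants $0<a\le1$ and $a'\ge0$. Then $\alpha$-EJR holds with $\alpha=\lceil(1+a')/a\rceil$. Our lower bound thus also covers rules with linear proportionality degree [15].

## 3 A Resilient Rule with Many Ties

We begin with the positive result.

**Theorem 3.1.** *There is an anonymous and neutral rule that is $1$-resilient and satisfies $9$-EJR+ at every size $(n,m,k)$ with $n\ge k$.*

The rule keeps a small proportional set inside the committee and repairs it when necessary. Repairs are rare, so the remaining steps can be used to bring in a fresh set. Let $\kappa=\lfloor k/3\rfloor$. Call a set *fresh* for $E$ if it has at most $\kappa$ members and satisfies $3$-EJR+ in $E$. The first lemma is the argument of Brill and Peters [5] with a larger quota.

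**Lemma 3.2.** *Every election has a fresh set.*

*Proof.* Start with the empty set. For $\ell=k,\dots,1$, repeatedly add a candidate that has at least $3\ell n/k$ supporters of utility below $\ell$, and divide a cost of $1$ equally among these supporters. The result satisfies $3$-EJR+. A voter whose last payment occurs at level $\ell$ has paid at most $\ell$ times, and at most $k/(3\ell n)$ each time. Hence the total cost is at most $k/3$. ∎

To *repair* a set after a change, we add one witness if the set now violates $9$-EJR+, and otherwise leave it alone.

**Lemma 3.3.** *Let $n\ge k$, and let $B_0$ be fresh for $E_0$. Make $T$ single-approval changes, and repair the set after each of them. Then the set satisfies $9$-EJR+ after every repair, and at most $T/6$ candidates are added in total.*

*Proof.* Suppose that $B$ satisfies $9$-EJR+ before a change. If an approval of $c$ is added, no utility falls and only $c$ gains a supporter. So only $c$ can be a witness, and adding it suffices. If voter $i$ withdraws an approval, no candidate gains a supporter, and only the utility of $i$ can fall, by one. Any witness must then be approved by $i$. Adding it restores her utility and so removes all violations.

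To count additions, let $E$ and $B$ be the current election and set, and define
$$\Phi=\bigl|\{(i,c): c\notin B,\ i\text{ approves }c\text{ in }E\text{ but not in }E_0\}\bigr|+\sum_{i\in N}\max\{0,\,u_i^{E_0}(B_0)-u_i^{E}(B)\}.$$
Initially $\Phi=0$, and each change raises $\Phi$ by at most one.

A witness $c$ has, for some $\ell$, at least $9\ell n/k$ supporters of utility below $\ell$. Since $B_0$ is fresh, fewer than $3\ell n/k$ of them both supported $c$ and had utility below $\ell$ at the start. There are more than $6\ell n/k\ge6$ others. Each of them newly approves $c$ or has lost utility, so adding $c$ lowers $\Phi$ by at least $6$. As $\Phi\ge0$, the bound follows. ∎

*Proof of Theorem 3.1.* If $k<9$, every committee satisfies $9$-EJR+, and we let all committees win. Assume $k\ge9$.

We describe a procedure that follows a sequence of single-approval changes. It maintains a committee $W$, a set $A\subseteq W$, and a set $B$. Initially $A$ is fresh, and $W$ is any committee containing $A$. The procedure runs in rounds. At the start of a round, it chooses $B$ to be fresh for the current election. After each change, it performs the following step.

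1. Repair $A$ and repair $B$.
2. If $A$ gained a candidate, insert that candidate into $W$ unless it is already there. If $A$ gained none, insert a member of $B\setminus W$, if there is one. An inserted candidate replaces a member of $W\setminus(A\cup B)$.
3. If $B\subseteq W$, set $A:=B$ and start a new round.

We show by induction that every round is well defined and has at most $2\kappa$ steps. During the first $2\kappa$ steps of a round, $A$ was fresh at most $4\kappa$ steps ago, and $B$ at most $2\kappa$ steps ago. By Lemma 3.3, $A$ has gained at most $2\kappa/3$ candidates, and
$$|A|\le 5\kappa/3,\qquad |B|\le4\kappa/3 .$$
Thus $|A\cup B|\le k$. Whenever a member of $A\cup B$ is missing from $W$, there is therefore a member of $W\setminus(A\cup B)$ to replace.

Suppose that the round has not ended after $2\kappa$ steps. In at least $4\kappa/3$ of these steps $A$ gained no candidate, so a member of $B$ was inserted. None of these members was subsequently removed. Since $|B|\le4\kappa/3$, we have $B\subseteq W$, a contradiction.

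Let $\mathcal R(E,k)$ consist of all committees that the procedure can hold, under some choices, at the end of some sequence of elections ending in $E$. This definition is anonymous and neutral. Every such committee contains a set $A$ that satisfies $9$-EJR+. Extending the sequence by one change shows that $\mathcal R$ is $1$-resilient. ∎

Given $W$, $A$, and $B$, each step of the procedure takes polynomial time.

## 4 A Lower Bound for All Rules That Approximate EJR

We now state our main result. The parameter $d$ trades the strength of the bound against the size of the election. The most important case is $d=k$.

**Theorem 4.1.** *For every $\alpha\ge1$ there are constants $\varepsilon,b,k_0>0$ with the following property. Let*
$$k\ge k_0,\qquad d\in[k],\qquad n\ge kd\log(4k/d),\qquad m\ge 2^{bn/k}.$$
*Suppose that, at size $(n,m,k)$, a rule satisfies $\alpha$-EJR, is $r$-resilient for some $r\ge1$, and has at most $\tau$ winning committees in each election. Then*
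$$r\log(2\tau)\ge\varepsilon d .$$

The idea is as follows. Proportional committees fit into $k$ seats because a member elected for a large group also counts toward the demands of smaller groups. To benefit from this, the rest of the committee must leave gaps for that member to fill.

We build a random election in which each further approval of a candidate halves the probability of the election. Fix a committee member and remove a few of its approvals. In the resulting election, it is typically one of very many candidates that are a few approvals away from being elected. A small number of winning committees cannot leave suitable gaps for most of them. By resilience, the original committee leaves no such gap either. Demands of different sizes must then be met by separate seats, and the seats run out.

### 4.1 The Construction

Increasing $\alpha$ weakens the axiom, so we assume that $\alpha$ is an integer. A *constant* is a number that depends only on $\alpha$. Throughout, $k$ is assumed to exceed a sufficiently large constant.

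**Constants.** Let
$$h=8\alpha+1,\qquad L_j=(8\alpha)^{h+1-j}\quad(j\in[h+1]),\qquad M=2\alpha L_1 .$$
Set $\rho_0=0$. For $j=1,\dots,h$ in turn, we define $\delta_{j,4M},\dots,\delta_{j,0}$ and then $\rho_j$. Put $\delta_{j,4M}=1/4$. For $t=4M-1,\dots,0$, choose $\delta_{j,t}>0$ so small that
$$\delta_{j,t}\le\frac{\delta_{j,t+1}}3\qquad\text{and}\qquad\frac{M(\rho_{j-1}+4)}{\log\bigl(1/(2\delta_{j,t})\bigr)}\le\frac{\delta_{j,t+1}}3 .\tag{1}$$
Then choose an integer $\rho_j\ge\rho_{j-1}$ with
$$\rho_j\ge\log(2/\delta_{j,0})+2\alpha L_j+1.\tag{2}$$
Finally, let $\delta=\min_j\delta_{j,0}$ and $\theta=\delta/(M+1)$.

**Sizes.** Let $s=\lceil\alpha n/k\rceil$ and $f_j=L_js$ for $j\in[h+1]$. We have $s\ge d\log(4k/d)\ge\log(4k)$, so $s$ is large when $k$ is. We will use the inequalities
$$(4k/d)^d\le2^s,\qquad kd\le n\le ks\le4^s,\qquad ks\le2\alpha n,\qquad kf_1\le Mn.\tag{3}$$
The last one gives $f_1\le\delta n/2$ for large $k$.

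**Elections.** There are three kinds of candidates.

1. For each $j\in[h]$, *layer $j$* has $2^{\rho_jf_j}$ labeled *lists*. Each is a sequence of $f_j$ distinct voters and has $\alpha L_j$ candidates attached to it. Such a candidate $c$ has a *state* $x_c\in\{0,\dots,f_j\}$, and its supporters are the first $x_c$ voters of its list.
2. *Layer $h+1$* has one candidate for each voter, approved by that voter alone. These candidates keep all ballots nonempty.
3. The remaining candidates are approved by nobody and belong to no layer.

A candidate in layer $j\in[h+1]$ has at most $f_j$ supporters.

Let $m_0$ be the number of candidates in the layers. Since $n\le4^s$, there is an integer constant $D$ with
$$m_0(f_1+1)+1\le2^{Ds}.\tag{4}$$
We set $b=2\alpha D$. Then $m_0\le2^{bn/k}\le m$, so the construction fits into the given candidate set.

Choose every list uniformly at random. Choose the state of each candidate in layer $j\in[h]$ with $\Pr[x_c=a]$ proportional to $2^{-a}$ for $0\le a\le f_j$. All choices are independent. Once the lists are fixed, we write $E(x)$ for the election with state vector $x$.

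### 4.2 Three Properties of the Random Election

A list in layer $j$ is *complete* if all its candidates have state $f_j$. Its voters then form a group to which $\alpha$-EJR applies with $\ell=L_j$. We first show that such groups are everywhere.

**Lemma 4.2.** *With probability at least $3/4$, for every $j\in[h]$, every set of at least $\delta_{j,0}n$ voters contains all voters of some complete list in layer $j$.*

*Proof.* Fix $j$ and such a set $U$. Since $f_j\le\delta_{j,0}n/2$, a list in layer $j$ lies in $U$ with probability at least $(\delta_{j,0}/2)^{f_j}$. Independently, it is complete with probability at least
$$(2^{-f_j-1})^{\alpha L_j}\ge2^{-2\alpha L_jf_j}.$$
By (2), the expected number of lists with both properties is at least $2^{f_j}\ge2^{8s}$. By independence, the probability that there is none is at most $\exp(-2^{8s})$. There are at most $h2^n$ pairs $(j,U)$, and $n\le4^s$, so a union bound finishes the proof. ∎

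Next we formalize the gaps that a committee leaves. A *configuration* is a set of at most $k$ candidates from the layers, with a state for each member of layers $1,\dots,h$. By (4), there are at most $2^{Dsk}$ configurations. We regard a committee in $E(x)$ as a configuration by taking the states from $x$ and ignoring members outside the layers.

For a configuration $S$, a layer $j\in[h]$, and $0\le t\le4M$, let $U_{j,t}(S)$ be the set of voters who approve

- fewer than $L_j$ members of $S$ in layers $j,\dots,h+1$, and
- at most $t$ members of $S$ in layers $1,\dots,j-1$.

Deleting members of $S$ can only enlarge this set.

A list $P$ in layer $g$, viewed as a set of voters, is *concentrated* on a nonempty set $U\subseteq N$ if
$$|P\cap U|\cdot\log(n/|U|)\ge(\rho_g+4)f_g .\tag{5}$$
A list *fits* a configuration $W$ if it is concentrated on some set $U_{j,t}(S)$, where $S$ is obtained by deleting at most $d$ members of $W$. A candidate fits $W$ if its list does. Let $\Lambda=\alpha L_1(D+2)$.

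**Lemma 4.3.** *With probability at least $3/4$ over the lists, at most $\Lambda k$ candidates fit each configuration.*

*Proof.* First fix a nonempty $U\subsetneq N$. No list is concentrated on $N$ itself. Let $y$ be the least integer with $y\log(n/|U|)\ge(\rho_g+4)f_g$. A union bound over sets of $y$ positions shows that a random list in layer $g$ is concentrated on $U$ with probability at most
$$2^{f_g}(|U|/n)^y\le2^{-(\rho_g+3)f_g}.$$

Now fix a configuration $W$, and condition on the at most $k$ lists of its members. This determines all sets $U_{j,t}(S)$ in the definition of fitting. By (3), their number is at most
$$h(4M+1)\sum_{i=0}^d\binom ki\le h(4M+1)(4k/d)^d\le2^{2s}.$$
The other lists fit $W$ independently, and the sum of their probabilities of doing so is at most
$$\sum_{g=1}^h2^{\rho_gf_g}\cdot2^{2s}\cdot2^{-(\rho_g+3)f_g}\le h\,2^{2s-24s}\le2^{-s}.$$

If independent events have total probability $p$, the probability that at least $z$ of them occur is at most $p^z$. Hence at least $(D+1)k$ of the other lists fit $W$ with probability at most $2^{-(D+1)sk}$.

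Take a union bound over all configurations. With probability at least $1-2^{-sk}$, at most $(D+2)k$ lists fit each configuration, counting the lists of its own members. Each list has at most $\alpha L_1$ candidates. ∎

Lemma 4.3 holds for all configurations at once, so it applies however the rule uses its knowledge of the election. We now bring in the rule $\mathcal R$, which has at most $\tau$ winning committees in each election. Let
$$K=\lceil\log(4\Lambda\tau/\theta)\rceil .$$
If $x_c\ge K$, let $x^c$ be obtained from $x$ by lowering $x_c$ by $K$. Call $c$ *anticipated* at $x$ if $x_c\ge K$ and $c$ fits some committee in $\mathcal R(E(x^c),k)$.

**Lemma 4.4.** *Fix lists for which the conclusion of Lemma 4.3 holds. With probability at least $3/4$ over $x$, at most $\theta k$ candidates are anticipated at $x$.*

*Proof.* Let $\mu(x)$ be the probability of the state vector $x$. Let $F(y)$ be the set of candidates that fit some committee in $\mathcal R(E(y),k)$. Then $|F(y)|\le\tau\Lambda k$ for every state vector $y$.

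For each $c$, the map $x\mapsto x^c$ is injective, and $\mu(x)=2^{-K}\mu(x^c)$. The expected number of anticipated candidates is therefore
$$\sum_c\ \sum_{x:\ x_c\ge K,\ c\in F(x^c)}2^{-K}\mu(x^c)\ \le\ 2^{-K}\sum_y\mu(y)\,|F(y)|\ \le\ 2^{-K}\tau\Lambda k\ \le\ \frac{\theta k}4 .$$
The claim follows from Markov's inequality. ∎

### 4.3 Every Layer Needs Its Own Seats

*Proof of Theorem 4.1.* Let $K_0=\lceil\log(4\Lambda/\theta)\rceil+1$, so that $K\le K_0\log(2\tau)$. Set $\varepsilon=\theta/(2K_0)$, and suppose for contradiction that $r\log(2\tau)<\varepsilon d$. Then
$$K\le Kr+1\le2Kr\le\theta d .\tag{6}$$

With probability at least $1/4$, the conclusions of Lemmas 4.2–4.4 all hold. Fix lists and a state vector $x$ for which they do, and let $W\in\mathcal R(E(x),k)$.

**Claim 4.5.** *For all $j\in[h]$ and $0\le t\le4M$, we have $|U_{j,t}(W)|\le\delta_{j,t}n$.*

*Proof of the claim.* Fix $j$. We use induction on $t$.

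Every voter in $U_{j,0}(W)$ has utility below $L_j$. If there were at least $\delta_{j,0}n$ such voters, then by Lemma 4.2 they would include a complete list in layer $j$. That list has $f_j\ge\alpha L_jn/k$ voters with $\alpha L_j$ common candidates, contradicting $\alpha$-EJR. This proves the case $t=0$.

Assume that the claim holds for some $t<4M$. A voter in $U_{j,t+1}(W)\setminus U_{j,0}(W)$ approves some $c\in W$ in layers $1,\dots,j-1$, and she belongs to $U_{j,t}(W\setminus\{c\})$. Thus
$$|U_{j,t+1}(W)|\le\delta_{j,0}n+\sum_{c}\bigl|N(c)\cap U_{j,t}(W\setminus\{c\})\bigr|,\tag{7}$$
where the sum ranges over the members of $W$ in those layers.

By (3) and (6), the members with $x_c<K$ contribute at most $kK\le\theta n$ to this sum. The anticipated members contribute at most $\theta kf_1\le\theta Mn$. Together these contributions are at most $\delta n$.

Consider any other member $c$ in the sum. The election $E(x^c)$ arises from $E(x)$ by removing $K$ approvals. Applying resilience $K$ times gives a committee $W'\in\mathcal R(E(x^c),k)$ with $\mathrm{dist}(W,W')\le Kr$. Let
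$$S=(W\cap W')\setminus\{c\},\qquad U=U_{j,t}(S).$$
The members of $S$ have the same states in $x$ and $x^c$. By (6), $S$ is obtained from each of $W$ and $W'$ by deleting at most $\theta d\le d$ members.

Since $S\subseteq W\setminus\{c\}$, we have $U_{j,t}(W\setminus\{c\})\subseteq U$. Moreover, every voter in $U\setminus U_{j,t}(W)$ approves a member of $W\setminus S$. The induction hypothesis gives
$$|U|\le\delta_{j,t}n+\theta df_1\le\delta_{j,t}n+\theta Mn\le2\delta_{j,t}n .$$

As $c$ is not anticipated, it does not fit $W'$. So either $U$ is empty or the list of $c$ is not concentrated on $U$. This list is in a layer $g<j$, where $\rho_g\le\rho_{j-1}$ and $f_g\le f_1$. In both cases,
$$\bigl|N(c)\cap U_{j,t}(W\setminus\{c\})\bigr|\le|N(c)\cap U|\le\frac{(\rho_{j-1}+4)f_1}{\log\bigl(1/(2\delta_{j,t})\bigr)} .$$
There are at most $k$ such members. By (1) and $kf_1\le Mn$, they contribute at most $\delta_{j,t+1}n/3$ in total.

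Since $\delta\le\delta_{j,0}\le\delta_{j,t+1}/3$, inequality (7) now yields
$$|U_{j,t+1}(W)|\le\delta_{j,0}n+\delta n+\delta_{j,t+1}n/3\le\delta_{j,t+1}n .$$
This proves the claim. ◇

It remains to count seats. The members of $W$ receive at most $kf_1\le Mn$ approvals in total, so at most $n/4$ voters approve more than $4M$ of them. Fix $j\in[h]$. By the claim, $|U_{j,4M}(W)|\le n/4$. Hence at least $n/2$ voters each approve at least $L_j$ members of $W$ in layers $j,\dots,h+1$. These members therefore receive at least $L_jn/2$ approvals.

The members in layers $j+1,\dots,h+1$ receive at most
$$kf_{j+1}=ksL_{j+1}\le2\alpha nL_{j+1}=L_jn/4$$
approvals. So the members in layer $j$ receive at least $L_jn/4$. Each receives at most $L_js$, and thus their number is at least
$$\frac n{4s}\ge\frac k{8\alpha}.$$
Summing over the $h=8\alpha+1$ layers gives $|W|>k$, a contradiction. ∎

The proof uses resilience only for removals of approvals. We record three consequences.

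**Corollary 4.6.** *Fix $\alpha\ge1$, and let $k$ be sufficiently large.*

1. *For all $n\ge2k^2$ and $m\ge2^{bn/k}$, every resolute $\alpha$-EJR rule replaces at least $\varepsilon k$ members after some single-approval change at size $(n,m,k)$.*
2. *For every fixed $r\ge1$, and $k$ large in terms of $r$, there are $n=O(k\log k)$ and $m=k^{O(1)}$ such that no resolute $\alpha$-EJR rule is $r$-resilient at size $(n,m,k)$. The hidden constants depend on $\alpha$ and $r$.*
3. *If $\alpha\ge9$, there is a rule that is $1$-resilient and satisfies $\alpha$-EJR whenever $n\ge k$. Every such rule has at least $2^{\varepsilon k-1}$ winning committees in some election with $2k^2$ voters.*

*Proof.* For part 1, take $d=k$ and $\tau=1$, with $k>1/\varepsilon$. For part 2, take $d=\lfloor r/\varepsilon\rfloor+1$ and the least admissible $n$ and $m$. For part 3, use Theorem 3.1, and take $d=k$ and $r=1$ in Theorem 4.1. ∎

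## 5 Beyond Extended Justified Representation

Theorem 4.1 relies on demands of different sizes, so it does not cover JR. For anonymous rules, a different argument does. It follows the use of Ramsey's theorem by Berger et al. [2].

**Theorem 5.1.** *For every $k\ge2$ and all sufficiently large $m$, every anonymous resolute rule that satisfies JR at size $(2k,m,k)$ replaces at least $(k-2)/8$ members after some single-approval change.*

*Proof.* Order the candidates. For a set $X=\{c_1<\dots<c_{2k}\}$, let $E_X$ be the election with ballots
$$\{c_1,c_2\},\ \{c_2,c_3\},\ \dots,\ \{c_{2k},c_1\}.$$
Color $X$ by the set of positions $i\in[2k]$ for which $c_i$ is elected in $E_X$. Ramsey's theorem [14] states that, for any fixed number of colors and $m$ large enough, some $2k+1$ candidates have all their $2k$-subsets colored alike. Let $c_1<\dots<c_{2k+1}$ be such candidates, and let $I\subseteq[2k]$ be the common color.

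Put $X=\{c_1,\dots,c_{2k}\}$ and $X'=\{c_2,\dots,c_{2k+1}\}$, and let $W$ and $W'$ win in $E_X$ and $E_{X'}$, respectively. Replacing $c_1$ by $c_{2k+1}$ in two ballots turns $E_X$ into $E_{X'}$, up to the order of the ballots. By anonymity, four single-approval changes therefore take the winning committee from $W$ to $W'$.

Each member of $X$ has $2=n/k$ supporters in $E_X$. By JR, the set $I$ meets every three cyclically consecutive positions. At least $k$ positions lie outside $I$, so they form at least $k/2$ maximal cyclic intervals. Hence there are at least $k/2-1$ positions $i<2k$ with $i\in I$ and $i+1\notin I$. For each of them, $c_{i+1}\in W'\setminus W$. One of the four changes thus replaces at least $(k-2)/8$ members. ∎

## 6 Conclusion

For resolute rules, every constant approximation of EJR forces a worst-case response to a single approval that is linear in the committee size. With unrestricted ties and $n\ge k$, a constant approximation of EJR+ is compatible with the resilience of AV. In the worst case, the ability to choose among tied committees with the incumbents in mind, as studied by Zech et al. [16], is therefore indispensable.

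Three questions remain open. First, we do not know whether a linear lower bound holds with polynomially many candidates. Second, we do not know whether anonymity can be dropped from Theorem 5.1. Third, our positive result loses a factor of $9$, and it would be interesting to know whether a rule with unrestricted ties can combine exact EJR with constant resilience.
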